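# Generic Linear Convergence of Distributed ADMM With an Arbitrary Definable Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed ADMM of Wang, Yan, Jin, and Li for a sum of smooth block losses and a nonconvex regularizer that couples the blocks. Their theorem asserts that limit points are stationary under every essentially cyclic schedule. This can fail when the proximal map of the regularizer is discontinuous. We prove that such failures are exceptional, and that typically much more is true. Let the data be semialgebraic, or more generally definable, and add a generic linear term. If the proximal map has finitely many values at each point, every bounded run converges linearly to a stationary point. For an arbitrary lower semicontinuous regularizer, the same holds from almost every initial point, simultaneously for all essentially cyclic schedules, provided the losses are analytic and strongly convex. Strong convexity can always be arranged without changing the objective. For each fixed schedule, the limit is then almost always a strong local minimizer. Three examples show that the two genericity conditions and the strong convexity cannot be deleted.**

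***Index Terms*—ADMM, distributed optimization, essentially cyclic rule, linear convergence, nonconvex optimization, o-minimal structure.**

## I. Introduction and Related Work

This article concerns the structured problem

$$\min_{x=(x_1,\dots,x_m)\in\mathbb R^n}\ g(x):=\sum_{i=1}^m f_i(x_i)+h(x_1,\dots,x_m). \tag{1}$$

Each loss $f_i:\mathbb R^{n_i}\to\mathbb R$ has a Lipschitz gradient and is held by one worker. The joint function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is held by a master. None of these functions need be convex. We ask what the alternating direction method of multipliers (ADMM) achieves when only some nodes are updated in each iteration.

### A. Motivating Application: Multitask Learning

In multitask learning, $x_i$ is the parameter vector of task $i$, and $h$ acts on the matrix whose rows are these vectors. Two basic models ask the tasks to share a few features or a low-dimensional subspace. Their direct formulations constrain the number of nonzero columns or the rank.

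Both constraints have explicit projections, but the projections are discontinuous. A tiny change made by one worker can therefore cause a large change in the message sent to another. This is the main obstacle in the analysis.

### B. Related Work

Nonconvex ADMM with full updates is well understood [3]–[5]. Themelis and Patrinos [5] allow any lower semicontinuous $h$ and give tight penalty bounds. For partial updates, Hong *et al.* [2] treat consensus problems with a convex regularizer, and [6] also assumes a convex regularizer.

Wang *et al.* [1] proposed the algorithm studied here. Their Theorem 1 asserts, for nonconvex $h$ and every essentially cyclic schedule, that the constraint residual vanishes and all limit points are stationary. Their argument controls the residual of a worker only at iterations in which that worker is updated. Example 1 below satisfies their hypotheses and violates both conclusions. The phenomenon is a relative of the classical stalling of coordinate descent on nonseparable nonsmooth functions; see [8].

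The closest work on partial updates is by Latafat *et al.* [7], who analyze a block proximal gradient method for (1). They allow nonconvex $h$ under random sampling, but require convex $h$ under essentially cyclic sampling.

Generic linear perturbations are known to make semialgebraic problems nondegenerate [9], and random initialization is a standard way to avoid saddles [10]. Davis and Drusvyatskiy [11] combined these ideas for relaxed proximal methods on weakly convex problems. Saddle avoidance for splitting methods is studied in [12]–[14], for full updates and under smoothness or weak convexity. Schechtman [15] dispenses with weak convexity for the subgradient method on locally Lipschitz functions, using noise at every step. Time-varying iterations are treated in [16].

### C. Main Contributions

1) We prove convergence under arbitrary essentially cyclic schedules, for generic problems whose regularizer is any definable lower semicontinuous function. No weak convexity, continuity, or separability of $h$ is needed. To our knowledge, this case was open.

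2) We strengthen the conclusion of [1] from stationarity of limit points to linear convergence of the whole sequence and, for a fixed schedule, to local minimality. No error bound or Kurdyka–Łojasiewicz exponent is assumed.

3) We show by examples that the exceptional sets and the curvature condition in the theorem cannot be removed.

The new mechanism is a volume argument. For a generic problem, a run can approach the singular set of the proximal map only if the iteration expands volume faster than every exponential. Such expansion is possible only on a null set.

Section II recalls the algorithm, Section III states the results, Section IV gives the examples, and Section V concludes. The appendices contain the proofs.

*Notations:* Norms are Euclidean or spectral, and $f(x)=\sum_i f_i(x_i)$. We write $\partial$ for the regular subdifferential and $\phi^*$ for the conjugate of $\phi$. "Null" and "almost every" refer to Lebesgue measure.

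## II. Algorithm Framework

For a vector $v\in\mathbb R^n$, called the *tilt*, let $g_v(x)=g(x)-\langle v,x\rangle$. Introducing a copy $z=x$ leads to the augmented Lagrangian

$$\mathcal L(x,z,\lambda)=f(x)-\langle v,x\rangle+h(z)-\langle\lambda,x-z\rangle+\sum_i\frac{\beta_i}{2}\|x_i-z_i\|^2 .$$

The master uses the set-valued proximal map

$$\mathcal P(u)=\arg\min_z\Big\{h(z)+\sum_i\frac{\beta_i}{2}\|z_i-u_i\|^2\Big\}.$$

The following is the method of [1], applied to the losses $f_i-\langle v_i,\cdot\rangle$.

**Algorithm 1.** Given $(x^0,z^0,\lambda^0)$, repeat for $k=0,1,\dots$

(a) Select $\mathcal C^{k+1}\subseteq\{0,1,\dots,m\}$.

(b) If $0\in\mathcal C^{k+1}$, choose any $z^{k+1}\in\mathcal P\big((x_i^k-\lambda_i^k/\beta_i)_{i=1}^m\big)$.

(c) For each $i\in\mathcal C^{k+1}\setminus\{0\}$, set

$$x_i^{k+1}=\arg\min_{x_i}\Big\{f_i(x_i)-\langle v_i+\lambda_i^k,x_i\rangle+\frac{\beta_i}{2}\|x_i-z_i^{k+1}\|^2\Big\},$$
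$$\lambda_i^{k+1}=\lambda_i^k-\beta_i(x_i^{k+1}-z_i^{k+1}).$$

Variables that are not selected keep their values.

A *schedule* is a sequence $\{\mathcal C^k\}$ that is essentially cyclic: for some period $T$,

$$\mathcal C^{k+1}\cup\dots\cup\mathcal C^{k+T}=\{0,1,\dots,m\}\qquad\text{for all }k\ge0 .$$

A *run* is any sequence generated under a schedule. It is *bounded* if $\{x^k\}$ is bounded.

### A. Discussions on the Joint Function h

It helps to distinguish three classes of regularizers.

1) *$\mathcal P$ is single-valued.* This holds for weakly convex $h$, such as SCAD and MCP penalties, when the $\beta_i$ are large.

2) *Every set $\mathcal P(u)$ is finite.* This holds when $h$ is the minimum of finitely many closed convex functions, because each piece contributes at most one minimizer. Examples are group $\ell_0$ penalties, cardinality constraints, the capped group lasso, and finite constraint sets.

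3) *Some sets $\mathcal P(u)$ are infinite.* Rank and orthogonality constraints belong here.

The decomposition in (1) is not unique. For $\sigma_i\ge0$, the replacement

$$f_i\leftarrow f_i+\frac{\sigma_i}{2}\|\cdot\|^2,\qquad h(z)\leftarrow h(z)-\sum_i\frac{\sigma_i}{2}\|z_i\|^2 \tag{2}$$

leaves $g$ unchanged, and it makes the losses strongly convex when the $\sigma_i$ are large enough. If $\beta_i>\sigma_i$, steps (b) and (c) remain proximal steps for the original $h$ and $f_i$, with weights $\beta_i-\sigma_i$ and $\beta_i+\sigma_i$. This device was used for Peaceman–Rachford splitting in [17].

## III. Theoretical Convergence Results

*Assumptions:*

1) Each $f_i$ is differentiable. There are $L_i>0$ and $\mu_i\le L_i$ such that $f_i-\frac{\mu_i}{2}\|\cdot\|^2$ and $\frac{L_i}{2}\|\cdot\|^2-f_i$ are convex.

2) $\beta_i>\max\{L_i,-2\mu_i\}$ for all $i$.

3) $h$ is proper and lower semicontinuous, and $\underline g=\inf g>-\infty$.

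4) $f_1,\dots,f_m$ and $h$ are definable in a common o-minimal structure on the real field.

The next assumption is used only where it is named.

5) Each $f_i$ is $C^2$ with $\mu_i>0$, and runs start with $\lambda^0=\nabla f(x^0)-v$ and $0\in\mathcal C^1$. Moreover, either all $f_i$ are real analytic, or we consider only schedules in which no worker uses the same master update twice.

Assumption 1 is equivalent to Lipschitz continuity of the gradients. Assumption 2 is the blockwise form of the bound in [5]. When $|\mu_i|\le L_i$, it follows from $\beta_i(\beta_i+\mu_i)>2L_i^2$, which is the strict form of the condition in [1]. Assumption 4 covers least squares and logistic losses and all the named penalties and constraints in Section II-A. The last alternative in Assumption 5 holds, for instance, if the master is updated in every iteration.

A *stationary solution* is a triple $(x^\star,z^\star,\lambda^\star)$ with

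$$x^\star=z^\star,\qquad \lambda^\star=\nabla f(x^\star)-v,\qquad -\lambda^\star\in\partial h(z^\star). \tag{3}$$

In particular, $0\in\partial g_v(x^\star)$. In [1], the last condition is written as global minimality of $h+\langle\lambda^\star,\cdot\rangle$. The two forms agree for convex $h$, but for nonconvex $h$ this function need not have a minimizer.

A run *converges linearly* if its distance to its limit is at most $C\theta^k$ for some $C>0$ and $\theta\in(0,1)$.

**Theorem 1:** Let Assumptions 1–4 hold. There is a null set $\mathcal V\subset\mathbb R^n$ such that the following statements hold for every $v\notin\mathcal V$.

1) If every set $\mathcal P(u)$ is finite, then every bounded run, from every initial point, converges linearly to a stationary solution.

2) Let $\mathcal P$ be arbitrary, and let Assumption 5 hold. There is a null set $\mathcal X_v\subset\mathbb R^n$ such that every bounded run with $x^0\notin\mathcal X_v$ converges linearly to a stationary solution. The set $\mathcal X_v$ does not depend on the period, the schedule, or the choices in step (b).

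3) Under Assumption 5, fix a schedule. For almost every $x^0$, the limit of a bounded run is a strong local minimizer: for some $\alpha>0$,
$$g_v(x)\ge g_v(x^\star)+\alpha\|x-x^\star\|^2\qquad\text{for all }x\text{ near }x^\star .$$

All runs are bounded if $g_v$ has bounded sublevel sets.

*Outline of the proof:* The map $\mathcal P$ is single-valued and smooth outside a closed set $\mathcal N$ of dimension less than $n$. If the master's inputs have a limit point outside $\mathcal N$, Sard's theorem provides an error bound, and linear convergence follows. Otherwise, the inputs approach $\mathcal N$. For finite-valued $\mathcal P$, a dimension count excludes this. In general, we show that it forces a diagonal block of the Jacobian of $\mathcal P$ to blow up at a time when the corresponding worker is active. Strong convexity prevents any compensating contraction, so volume grows superexponentially. The area formula confines this behavior to a null set. Appendix B gives the complete proof.

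Nonconvex losses are covered directly by part 1. They are covered by parts 2 and 3 through (2).

**Corollary 1:** Let Assumptions 1, 3, and 4 hold, with analytic and possibly nonconvex $f_i$. Apply (2) with $\sigma_i>\max\{0,-\mu_i\}$, take $\beta_i>L_i+\sigma_i$, and initialize as in Assumption 5. Then, for almost every $v$, every schedule, and almost every $x^0$, a bounded run converges linearly to a strong local minimizer of $g_v$.

*Proof:* The new decomposition satisfies Assumptions 1–5. ∎

For least squares problems, the data already supply the tilt.

**Corollary 2:** Let $f_i(x_i)=\frac12\|\mathbf A_ix_i-y_i\|^2$, where $\mathbf A_i$ has full column rank. Let $h$ be proper, lower semicontinuous, definable, and bounded below. Take $\beta_i>\|\mathbf A_i\|^2$ and $v=0$, and initialize as in Assumption 5. Then, for almost every $(y_1,\dots,y_m)$, every schedule, and almost every $x^0$, the run converges linearly to a strong local minimizer of $g$.

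*Proof:* Apply Theorem 1 to the losses $\frac12\|\mathbf A_ix_i\|^2$ with tilt $(\mathbf A_i^Ty_i)_i$. The tilt is a surjective linear function of the labels, so the exceptional labels form a null set. The objective is coercive. ∎

For completeness, we record a setting in which the conclusion of [1] holds without genericity. It is a routine consequence of the descent arguments of [2] and [5].

**Proposition 1:** Let Assumptions 1–3 hold, let $v=0$, and let $\mathcal P$ be single-valued. Then every limit point of every run satisfies (3). Moreover, $x^k-z^k\to0$ if the run is bounded or $\mathcal P$ is Lipschitz.

### A. Discussions and Computational Complexity

Since $\mathcal X_v$ is common to all schedules, part 2 remains valid when an adversary chooses the schedule after seeing the iterates. No randomness is needed during the run. The tilt can be arbitrarily small, and the limit satisfies $\operatorname{dist}(0,\partial g(x^\star))\le\|v\|$ for the original objective.

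Neither the tilt nor (2) changes the type of subproblem solved in an iteration. Distance $\epsilon$ from the limit is reached in $O(\log(1/\epsilon))$ iterations. The constant depends on the problem and the run, and we claim no uniform bound for it.

## IV. Examples and Discussion

All examples have two scalar blocks and semialgebraic data. Let $e_1,e_2$ be the coordinate vectors. The *alternating schedule* is $\{0,1\},\{0,2\},\{0,1\},\dots$, which has period 2.

### A. Exceptional Tilts Exist

*Example 1:* Let $v=0$, $\beta_1=\beta_2=\beta>1$, $b=(4,3)$, and

$$f_i(x_i)=\tfrac12x_i^2,\qquad h(z)=-\langle b,z\rangle-\max\{z_1-b_1,\,z_2-b_2\}.$$

Start with $\lambda^0=x^0$, so that $\lambda^k=x^k$ throughout. Write $d=b-x$ and $\theta=\beta/(\beta+1)$.

For the $j$th affine piece of $h$, the master's minimizer is $x+(d+e_j)/\beta$. Its value is $(1-1/\beta)d_j$ plus a term independent of $j$. The master therefore selects the index with the smaller $d_j$. If the other worker $i\ne j$ is then updated, we get $x_i^+=(\beta z_i+x_i)/(\beta+1)$, which means $d_i^+=\theta d_i$.

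Suppose that initially $\theta d_1<d_2<d_1$, and use the alternating schedule. The master selects $j=2,1,2,1,\dots$, always uniquely, and every two iterations multiply $d$ by $\theta$. Hence

$$x^k\to b,\qquad \|x^k-z^k\|\to1/\beta .$$

The Clarke subdifferential of $g$ at $b$ is the segment from $-e_1$ to $-e_2$, so $b$ is not even Clarke stationary. This happens on an open set of initial points, for every $\beta>1$.

For $\beta=2$, that set contains the zero initialization of [1]. Since $h$ is Lipschitz and $g$ is coercive, this is a counterexample to [1, Theorem 1].

### B. Exceptional Initial Points Exist

*Example 2:* Let $f_i(x_i)=\frac12x_i^2$, $h(z)=-\|z\|$, $\beta_i=2$, and $\|v\|<1/2$. Start at $x^0=-v$ and $\lambda^0=-2v$. The master's input is $0$, and $\mathcal P(0)$ is the circle of radius $1/2$.

Under the alternating schedule, the master can always choose a point of this circle with $z_i=x_i$ for the active worker $i$. Then $x$ and $\lambda$ never move, while $\|x^k-z^k\|\ge\frac12-\|v\|$. Thus part 1 fails for an open set of tilts if finiteness is dropped, and $\mathcal X_v$ cannot be omitted from part 2.

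### C. The Curvature Condition Is Needed

*Example 3:* Let $f_i(x_i)=-x_i^2/6$, $\beta_i=1$, and $h=\chi-\frac12\|\cdot\|^2$. Here $\chi=0$ on the unit circle, $\chi(2e_1)=4$,

$$\chi(8e_1+w)=76+16w_1+\tfrac23\|w\|^2,\qquad \chi(16e_1+w)=268+32w_1+2\|w\|^2$$

for $\|w\|\le1$, and $\chi=+\infty$ elsewhere. Initialize as in Assumption 5. All assumptions then hold except $\mu_i>0$.

The master's input is $u=\frac43x+v$, and a full update gives $u^+=2z-\frac12u+\frac32v$. The master maximizes $\langle u,z\rangle-\chi(z)$. At $u=te_1$ with $t\ge0$, the maxima over the four pieces are

$$t,\qquad 2t-4,\qquad 8t-76+\epsilon_1,\qquad 16t-268+\epsilon_2,$$

where $0\le\epsilon_1\le|t-16|$ and $0\le\epsilon_2\le|t-32|$. The first, second, third, and fourth pieces are strictly best at $t=0,8,16,32$, respectively. Thus $\mathcal P(0)$ is the unit circle, and near $8e_1$, $16e_1$, and $32e_1$ the map $\mathcal P(u)$ equals

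$$2e_1,\qquad 8e_1+\tfrac34(u-16e_1),\qquad 16e_1+\tfrac14(u-32e_1).$$

For all $v$ near $0$ and all $x^0$ near $24e_1$, three full updates successively give

$$u=16e_1+\tfrac32v,\qquad u=8e_1+3v,\qquad u=0 .$$

Now $x=-\frac34v$ lies inside the unit circle. Switching to the alternating schedule stalls the run as in Example 2. So part 2 can fail on an open set of pairs $(v,x^0)$ if $\mu_i>0$ is dropped.

## V. Conclusion

With a nonconvex joint regularizer, essentially cyclic ADMM can fail to reach stationarity. For definable data and a suitable decomposition of the objective, a generic tilt and a generic initial point remove this failure for all schedules at once. Bounded runs then converge linearly, and for a fixed schedule their limits are almost always strong local minimizers. We do not know whether definability can be dropped, or whether the rate can be bounded in terms of the size of a random tilt.

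## Appendix A: Facts on Definable Sets

An o-minimal structure is a family of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its members, and maps whose graphs are members, are called *definable*. We use the following standard facts [19], [20].

- **(O1)** Sets described by first-order formulas in definable data are definable. This covers derivatives, inverses, conjugates, and argmin maps.
- **(O2)** For each finite $p$, a definable map on an open subset of $\mathbb R^n$ is $C^p$ outside a closed definable set of dimension less than $n$. Definable sets of dimension less than $n$ are null.
- **(O3)** Definable maps do not increase dimension, and those with finite fibers preserve it.
- **(O4)** Countable definable sets are finite. The finite members of a definable family have uniformly bounded cardinality.
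- **(O5)** A definable set-valued map with nonempty values has a definable selection.
- **(O6)** Consider a definable family of curves, each defined on a cofinite subset of an interval $I$. There is an integer $s$ such that, for each curve, at most $s$ disjoint open intervals cover all but finitely many points of $I$, and on each of them the curve is $C^1$ with monotone coordinates.

## Appendix B: Proof of Theorem 1

Multiply $x_i$ and $z_i$ by $\sqrt{\beta_i}$, and divide $\lambda_i$ and $v_i$ by $\sqrt{\beta_i}$. This preserves all hypotheses and conclusions, so we may assume $\beta_i=1$. With $\mu=\min_i\mu_i$ and $L=\max_iL_i$, we then have $-\frac12<\mu\le L<1$. In particular, $\nabla f$ is 1-Lipschitz. Define

$$\phi=\tfrac12\|\cdot\|^2-f,\qquad \psi=\big(h+\tfrac12\|\cdot\|^2\big)^* .$$

The function $\phi$ is block separable and $(1-L)$-strongly convex, and its gradient is $(1-\mu)$-Lipschitz. Hence

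$$U(x)=\nabla\phi(x)+v,\qquad X(u)=\nabla\phi^*(u-v)$$

are mutually inverse Lipschitz maps.

Since $h+\frac12\|\cdot\|^2\ge\underline g+\phi$, the convex function $\psi$ is finite everywhere, and $\emptyset\ne\mathcal P(u)\subseteq\partial\psi(u)$. So $\mathcal P$ is locally bounded. Its graph is closed, because $h$ is lower semicontinuous and $\psi$ is continuous.

The optimality condition in step (c) gives $\lambda_i=\nabla f_i(x_i)-v_i$ from the first update of worker $i$ onward. Thus $\lambda^k=\nabla f(x^k)-v$ for all $k\ge k_*$, where we take $k_*=T$ in general and $k_*=0$ under Assumption 5. From then on, the master's input is $U(x^k)$, and a worker update satisfies

$$x_i^++\nabla f_i(x_i^+)=z_i+\nabla f_i(x_i). \tag{4}$$

Let $\Delta(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$. Direct substitution gives

$$\mathcal M(x,z):=\mathcal L(x,z,\nabla f(x)-v)=g_v(z)+\Delta(z,x), \tag{5}$$

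$$\min_z\mathcal M(x,z)=E(U(x)),\qquad E(u):=\phi^*(u-v)-\psi(u). \tag{6}$$

The minimizers in (6) form the set $\mathcal P(U(x))$. The continuous function $E$ is the envelope of [5] and [7] in different coordinates. Our first lemma is a blockwise version of the descent estimate in [5].

**Lemma 1:** There is $c>0$ such that, whenever $x^+$ is obtained from $x$ by applying (4) to some of the blocks,
$$\Delta(z,x)-\Delta(z,x^+)\ge c\|x^+-x\|^2 .$$

*Proof:* Put $d=x^+-x$ and $w=\nabla\phi(x^+)-\nabla\phi(x)$. On updated blocks, (4) gives $z_i-x_i^+=d_i-w_i$. On the other blocks, $w_i=0$. Therefore

$$\Delta(z,x)-\Delta(z,x^+)=\Delta(x^+,x)+\langle w,z-x^+\rangle=\Delta(x^+,x)+\langle w,d\rangle-\|w\|^2 .$$

Convexity and smoothness of $\phi$ give $\Delta(x^+,x)\ge\frac{\|w\|^2}{2(1-\mu)}$ and $\langle w,d\rangle\ge\frac{\|w\|^2}{1-\mu}$. Also $\|w\|\ge(1-L)\|d\|$. The claim follows with $c=\frac{(1+2\mu)(1-L)^2}{2(1-\mu)}$. ∎

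We now group the iterations by master updates. Let $k_0<k_1<\cdots$ list the indices $k\ge k_*$ with $0\in\mathcal C^{k+1}$. *Phase $j$* consists of iterations $k_j+1,\dots,k_{j+1}$, of which there are at most $T$. Put $u^j=U(x^{k_j})$. During phase $j$, the variable $z$ has a constant value $p^j\in\mathcal P(u^j)$.

Let $r_i^j\in\{0,\dots,T\}$ count the updates of worker $i$ in phase $j$, and set

$$\mathcal I_j=\{i:r_i^j>0\},\qquad \delta_j=\sum_{k=k_j}^{k_{j+1}-1}\|x^{k+1}-x^k\| .$$

For all $i$ and $j$, the essentially cyclic rule lets us fix an index

$$t(i,j)\in\{j,\dots,j+T-1\}\quad\text{with}\quad i\in\mathcal I_{t(i,j)} .$$

**Lemma 2:** Every run satisfies

$$E(u^j)-E(u^{j+1})\ge\frac cT\,\delta_j^2, \tag{7}$$

$$\|u^{j+1}-u^j\|\le2\delta_j,\qquad \|p_i^j-X_i(u^j)\|\le2\delta_j\quad(i\in\mathcal I_j). \tag{8}$$

If the run is bounded or $g_v$ is bounded below, then $\delta_j\to0$. In that case, along any subsequence with $u^j\to\bar u$,

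$$u^{t(i,j)}\to\bar u,\qquad p_i^{t(i,j)}\to X_i(\bar u)\qquad\text{for all }i. \tag{9}$$

If $g_v$ has bounded sublevel sets, the run is bounded.

*Proof:* We have $E(u^j)=\mathcal M(x^{k_j},p^j)$ and $E(u^{j+1})\le\mathcal M(x^{k_{j+1}},p^j)$. Lemma 1 and the Cauchy–Schwarz inequality give (7). The first bound in (8) holds because $U$ is 2-Lipschitz. The second follows from (4), applied to the first update of worker $i$ in the phase.

Under either of the two hypotheses, $E(u^j)$ is bounded below. So (7) gives $\delta_j\to0$, and then (8) gives (9).

Finally, (5) and (7) yield $g_v(p^j)+\frac{1-L}{2}\|p^j-x^{k_j}\|^2\le E(u^0)$. If $g_v$ has bounded sublevel sets, it is also bounded below. Then $p^j$, $x^{k_j}$, and $\delta_j$ are all bounded. ∎

*Proof of Proposition 1:* Definability has not been used so far, and $\delta_j\to0$ by Lemma 2. The single-valued map $\mathcal P$ is continuous, since it is locally bounded and has a closed graph. For $t=t(i,j)$,

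$$\|p_i^j-X_i(u^j)\|\le\|\mathcal P(u^j)-\mathcal P(u^t)\|+2\delta_t+\|X(u^t)-X(u^j)\| .$$

The right side tends to zero along every bounded subsequence of $\{u^j\}$, and along the whole sequence if $\mathcal P$ is Lipschitz. During phase $j$ we have $z^k=p^j$ and $\|x^k-X(u^j)\|\le\delta_j$. This proves the claim about the residual. It also shows that every limit point satisfies $x^\star=z^\star=\mathcal P(x^\star-\lambda^\star)$ and $\lambda^\star=\nabla f(x^\star)$, which implies (3). ∎

From now on Assumption 4 is in force. By (O2), there is a closed definable set $\mathcal N$ of dimension less than $n$ such that, on $\mathcal U=\mathbb R^n\setminus\mathcal N$, the function $\psi$ is $C^2$ and the map

$$\Theta(u)=u-\nabla\phi(\nabla\psi(u))$$

is $C^1$. On $\mathcal U$, write $P=\nabla\psi$ and $Y=\nabla^2\psi\succeq0$. There we have $\mathcal P=\{P\}$ and $\nabla E=X-P$. Note that $\mathcal N$, $P$, $Y$, and $\Theta$ do not depend on $v$.

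Let $\mathcal V_0$ be the set of critical values of $\Theta$ on $\mathcal U$. It is null by Sard's theorem.

**Lemma 3:** Let $v\notin\mathcal V_0$. If a run is bounded and $\{u^j\}$ has a limit point $\bar u\in\mathcal U$, then $\Theta(\bar u)=v$ and $u^j\to\bar u$. The run converges linearly to a stationary solution with $x^\star=X(\bar u)=P(\bar u)$.

*Proof:* On $\mathcal U$ we have $\Theta(u)-v=\nabla\phi(X(u))-\nabla\phi(P(u))$. By (9), every limit point in $\mathcal U$ satisfies $P=X$, and hence $\Theta=v$. Since $D\Theta(\bar u)$ is invertible,

$$\|u-\bar u\|\le C_1\|\nabla E(u)\|\qquad\text{for }u\text{ near }\bar u. \tag{10}$$

So $\bar u$ is an isolated limit point. Because $u^{j+1}-u^j\to0$, the whole sequence converges to $\bar u$.

The gradient $\nabla E$ is Lipschitz near $\bar u$. Compare its $i$th block at $u^j$ and at $u^{t(i,j)}$, and use (8). For large $j$, this gives

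$$\|\nabla E(u^j)\|\le C_2(\delta_j+\dots+\delta_{j+T-1}).$$

Put $\varepsilon_j=E(u^j)-E(\bar u)\ge0$. Using $\nabla E(\bar u)=0$, (10), and (7), we obtain for large $j$

$$\varepsilon_j\le C_3\|u^j-\bar u\|^2\le C_4(\varepsilon_j-\varepsilon_{j+T}).$$

Thus $\varepsilon_j$ decays geometrically. So does $\|u^j-\bar u\|$ by the same display, and so does $\delta_j$ by (7).

During phase $j$, the distance from $(x^k,z^k,\lambda^k)$ to $(x^\star,x^\star,\nabla f(x^\star)-v)$ is $O(\|u^j-\bar u\|+\delta_j)$. Phases have length at most $T$, so the convergence is linear. Finally, $x^\star\in\mathcal P(\bar u)$ gives $-\lambda^\star=\bar u-x^\star\in\partial h(x^\star)$. ∎

It remains to exclude runs for which all limit points of $\{u^j\}$ lie in $\mathcal N$. The set $\mathcal P(\bar u)$ may be a continuum. The key point is that only finitely many values of its $i$th block can be approached while the $i$th diagonal block $Y_{ii}$ of $Y$ stays bounded.

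Let $\mathcal B_i^M(\bar u)$ be the set of all limits of $P_i(u)$ along sequences $u\to\bar u$ in $\mathcal U$ with $\|Y_{ii}(u)\|\le M$. Put $\mathcal B_i(\bar u)=\bigcup_{M>0}\mathcal B_i^M(\bar u)$. These set-valued maps are definable by (O1).

**Lemma 4:** The set $\mathcal B_i(\bar u)$ is finite for every $\bar u\in\mathbb R^n$ and every $i$.

*Proof:* It suffices to show that each $\mathcal B_i^M(\bar u)$ is finite. Then $\mathcal B_i(\bar u)$, being the union over integers $M$, is countable and hence finite by (O4).

Suppose $\mathcal B_i^M(\bar u)$ is infinite. Its projection on some coordinate of block $i$ then contains a bounded open interval $I$. Let $e\in\mathbb R^n$ be the corresponding coordinate vector. For $\delta\in(0,1)$ and $\tau\in I$, consider the conditions

$$u\in\mathcal U,\qquad\|u-\bar u\|<\delta,\qquad\|Y_{ii}(u)\|\le M,\qquad\langle e,P(u)\rangle=\tau .$$

For each $\delta$, they are solvable for a dense set of $\tau\in I$. This set is definable, so it is cofinite in $I$. By (O5), we can choose a solution $u=\gamma_\delta(\tau)$ definably in $(\delta,\tau)$.

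Apply (O6) to the curves $(\gamma_\delta,P\circ\gamma_\delta)$. Let $R$ bound $\|P\|$ on the points of $\mathcal U$ within distance 1 of $\bar u$. The variation of a monotone function is at most its oscillation, so

$$\int_I\|\gamma_\delta'\|\le2ns\delta,\qquad\int_I\|(P\circ\gamma_\delta)'\|\le2nsR,$$

with $s$ independent of $\delta$.

Differentiate $\langle e,P(\gamma_\delta(\tau))\rangle=\tau$, and apply the Cauchy–Schwarz inequality for the positive semidefinite matrix $Y=Y(\gamma_\delta(\tau))$. For all but finitely many $\tau$,

$$1=\langle e,Y\gamma_\delta'\rangle^2\le\langle e,Ye\rangle\,\langle\gamma_\delta',Y\gamma_\delta'\rangle\le M\,\|\gamma_\delta'\|\,\|(P\circ\gamma_\delta)'\| .$$

Take square roots, integrate, and use the Cauchy–Schwarz inequality again. We obtain $|I|\le2ns\sqrt{MR\delta}$, which is false for small $\delta$. ∎

Define

$$\mathcal V_1=\{u-\nabla\phi(x):\ u\in\mathcal N,\ x_i\in\mathcal B_i(u)\text{ for all }i\}.$$

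By Lemma 4, the pairs $(u,x)$ in this definition form a definable set with finite fibers over $\mathcal N$. By (O3), $\dim\mathcal V_1<n$, so $\mathcal V_1$ is null.

If every $\mathcal P(u)$ is finite, define $\mathcal V_2$ in the same way, with $\{p_i:p\in\mathcal P(u)\}$ in place of $\mathcal B_i(u)$. It is null for the same reason. Otherwise, put $\mathcal V_2=\emptyset$.

The next three lemmas use Assumption 5. Call a vector $r\in\mathbb Z_{\ge0}^m$ *admissible* if all $f_i$ are analytic or if $r\in\{0,1\}^m$. Every vector $r^j=(r_i^j)_i$ is admissible.

Define $F_r(x,z)$ blockwise: starting from $x_i$, apply (4) exactly $r_i$ times with $z_i$ fixed, and then apply $\nabla\phi_i$. This map is definable, $C^1$, and independent of $v$. It is analytic if $f$ is, by the inverse function theorem. Whenever $u^j\in\mathcal U$,

$$u^{j+1}=G_{r^j}(u^j),\qquad G_r(u):=F_r(X(u),P(u))+v .$$

By the chain rule, $DG_r(u)=J_r(X(u),u)$, where

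$$J_r(x,u)=A+S\,Y(u),\qquad A=\partial_xF_r\,[\nabla^2\phi(x)]^{-1},\qquad S=\partial_zF_r,$$

and $A,S$ are evaluated at $(x,z)=(x,P(u))$. Both matrices are block diagonal and continuous in $(x,z)$. Put $H_i=\nabla^2f_i(x_i)$, so that $0\prec\mu I\preceq H_i\preceq LI\prec I$. Differentiating (4) gives three facts.

- If $r_i=0$, then $A_i=I$ and $S_i=0$.
- If $r_i=1$, then $S_i$ is invertible and $S_i^{-1}A_i=H_i(I-H_i)^{-1}$.
- If $x_i=z_i$, then (4) leaves $x_i$ fixed. With $\Gamma_i=(I+H_i)^{-1}H_i$,

$$A_i=\Gamma_i^{r_i},\qquad S_i=(I-H_i)(I-\Gamma_i^{r_i}). \tag{11}$$

Let $\mathcal I=\{i:r_i>0\}$. If $\mathcal I$ is empty, then $G_r$ is the identity, and the determinant claims below are trivial. Otherwise, the rows of $J_r$ outside $\mathcal I$ are rows of the identity. So, whenever $S_{\mathcal I}$ is invertible,

$$\det J_r=\det S_{\mathcal I}\cdot\det(K+Y_{\mathcal{II}}),\qquad K=S_{\mathcal I}^{-1}A_{\mathcal I}. \tag{12}$$

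If $r\in\{0,1\}^m$, or if $x_i=z_i$ for all $i\in\mathcal I$, then $S_{\mathcal I}$ is invertible and $K$ is symmetric positive definite. In these cases $\det J_r\ne0$.

**Lemma 5:** Let Assumption 5 hold.

(a) There is a null set $\mathcal V_3$ such that, for $v\notin\mathcal V_3$ and every admissible $r$, the open definable set $\mathcal U_r=\{u\in\mathcal U:\det DG_r(u)\ne0\}$ has full measure.

(b) For each bounded run with all $u^j\in\mathcal U$, there is $\kappa>0$ such that, for all large $j$,

$$|\det DG_{r^j}(u^j)|\ge\kappa\,\max\big(\{1\}\cup\{\|Y_{ii}(u^j)\|:i\in\mathcal I_j\}\big).$$

*Proof:* (a) For $r\in\{0,1\}^m$ we have $\mathcal U_r=\mathcal U$. Suppose now that $f$ is analytic, and fix $r$. For each $u\in\mathcal U$, the analytic function $x\mapsto\det J_r(x,u)$ is nonzero at $x=P(u)$, so its zero set is null. By Fubini's theorem, $\{(x,u):\det J_r(x,u)=0\}$ is null.

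The shear $(x,v)\mapsto(x,\nabla\phi(x)+v)$ preserves measure. Hence, for almost every $v$, the set of $x$ with $U(x)\in\mathcal U$ and $\det J_r(x,U(x))=0$ is null. Its image under the Lipschitz map $U$ is $\mathcal U\setminus\mathcal U_r$, which is therefore null. Let $\mathcal V_3$ be the union of the exceptional tilts over the countably many $r$.

(b) The pairs $(X(u^j),p^j)$ are bounded, and only finitely many vectors $r^j$ occur. By (8), $X_i(u^j)-p_i^j\to0$ on the active blocks. By (11) and uniform continuity on compact sets, there is $\kappa_0\in(0,1]$ such that, for large $j$,

$$|\det S_{\mathcal I}|\ge\kappa_0,\qquad\langle\xi,K\xi\rangle\ge\kappa_0\|\xi\|^2\quad\text{for all }\xi .$$

For every unit vector $\xi$, it follows that

$$\|(K+Y_{\mathcal{II}})\xi\|\ge\kappa_0+\langle\xi,Y_{\mathcal{II}}\xi\rangle .$$

So all singular values of $K+Y_{\mathcal{II}}$ are at least $\kappa_0$, and the largest is at least $\|Y_{\mathcal{II}}\|$. Now (12) gives the claim with $\kappa=\kappa_0^{n+1}$. ∎

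Let $v\notin\mathcal V_3$. For a word $\omega=(r^0,\dots,r^{l-1})$ of admissible vectors, put $G_\omega=G_{r^{l-1}}\circ\dots\circ G_{r^0}$. We define it on the open set $\mathcal U_\omega$ where each factor $G_r$ is applied at a point of $\mathcal U_r$. Local diffeomorphisms pull null sets back to null sets. By induction on $l$, the set $\mathcal U_\omega$ has full measure, and $G_\omega$ pulls null sets back to null sets.

The next lemma bounds Jacobians by counting preimages, in the spirit of volume growth estimates in dynamics [21].

**Lemma 6:** Let Assumption 5 hold and let $v\notin\mathcal V_3$. There are a null set $\mathcal Z$ and constants $\Lambda_T$, $T\ge1$, with the following property. Every bounded run of period $T$ with $u^0\notin\mathcal Z$ has $u^j\in\mathcal U_{r^j}$ for all $j$, and

$$\prod_{j=0}^{l-1}|\det DG_{r^j}(u^j)|\le\Lambda_T^{\,l}\qquad\text{for all large }l. \tag{13}$$

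*Proof:* The fibers of $G_r$ on $\mathcal U_r$ are discrete and definable. By (O4), their cardinalities have a common bound $\nu_T$ for all admissible $r\in\{0,\dots,T\}^m$. If $\omega$ is a word of length $l$ in these vectors, then $G_\omega$ is at most $\nu_T^{\,l}$-to-one.

Set $\Lambda_T=2\nu_T(T+1)^m$. For an integer $R\ge1$, let $\mathbb B_R$ be the closed ball of radius $R$ about the origin, and put

$$\mathcal Z_{\omega}=\{u\in\mathcal U_\omega:\ G_\omega(u)\in\mathbb B_R,\ |\det DG_\omega(u)|>\Lambda_T^{\,l}\}.$$

The area formula gives

$$\Lambda_T^{\,l}\operatorname{vol}(\mathcal Z_{\omega})\le\int_{\mathcal Z_{\omega}}|\det DG_\omega|\le\nu_T^{\,l}\operatorname{vol}(\mathbb B_R).$$

There are at most $(T+1)^{ml}$ words of length $l$. The union of their sets $\mathcal Z_\omega$ therefore has volume at most $2^{-l}\operatorname{vol}(\mathbb B_R)$. By the Borel–Cantelli lemma, the points lying in these unions for infinitely many $l$ form a null set.

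Let $\mathcal Z$ be the union of these null sets over all $T$ and $R$, together with the complements of the countably many sets $\mathcal U_\omega$. For a bounded run, $\{u^j\}$ lies in some $\mathbb B_R$. So (13) follows from the chain rule. ∎

The last lemma handles saddles. It uses an indefinite quadratic Lyapunov function for pairs of orbits, a classical device in hyperbolic dynamics [18].

**Lemma 7:** Let Assumption 5 hold and let $v\notin\mathcal V_0\cup\mathcal V_3$. Suppose that $\bar u\in\mathcal U$ satisfies $\Theta(\bar u)=v$, and that $x^\star=X(\bar u)$ is not a strong local minimizer of $g_v$. For a fixed schedule, the set of $u^0$ from which a run satisfies $u^j\to\bar u$ is null.

*Proof:* The equation $\Theta(\bar u)=v$ means that $P(\bar u)=x^\star$. Put $H=\nabla^2f(x^\star)$ and

$$Q=\nabla^2E(\bar u)=(I-H)^{-1}-Y(\bar u),\qquad q(\xi)=\langle\xi,Q\xi\rangle .$$

The matrix $Q$ is invertible, because $D\Theta(\bar u)=(I-H)Q$. If $Q\succ0$, then (5) and (6) would give, for some $\alpha>0$ and all $x$ near $x^\star$,

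$$g_v(x)=\mathcal M(x,x)\ge E(U(x))\ge E(\bar u)+\alpha\|x-x^\star\|^2=g_v(x^\star)+\alpha\|x-x^\star\|^2 .$$

This is excluded, so $q(\xi_-)<0$ for some vector $\xi_-$.

Each $G_r$ fixes $\bar u$, and $\bar u\in\mathcal U_r$. By (11), $DG_r(\bar u)=I-SQ$. Here $S$ is symmetric, commutes with $H$, satisfies $0\preceq S\preceq I-H$, and is positive definite on the active blocks. Since $Q\preceq(I-H)^{-1}$, we have $SQS\preceq S$. Hence

$$q(\xi-SQ\xi)\le q(\xi)-\langle Q\xi,SQ\xi\rangle. \tag{14}$$

Let $\omega$ be the word of any $T$ consecutive phases. By (14), $q(DG_\omega(\bar u)\xi)\le q(\xi)$. If equality holds, each factor leaves $\xi$ fixed, and $Q\xi$ vanishes on the active blocks of that factor. Every block is active at least once, so $Q\xi=0$ and $\xi=0$.

Thus the inequality is strict on the unit sphere. Only finitely many such words occur, and their maps are $C^1$. Consequently, there is a ball $\mathbb B$ about $\bar u$, contained in all the corresponding sets $\mathcal U_\omega$, such that

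$$q\big(G_\omega(a)-G_\omega(a')\big)\le q(a-a')\qquad\text{for all }a,a'\in\mathbb B. \tag{15}$$

For $l\ge0$, consider the runs with the given schedule for which $u^j\to\bar u$ and $u^j\in\mathbb B$ for all $j\ge l$. Let $\Sigma_l$ be the set of their values $u^l$. Iterating (15) along two such runs and passing to the limit gives $q(a-a')\ge0$ for all $a,a'\in\Sigma_l$.

The closure of $\Sigma_l$ has the same property, so it meets each line parallel to $\xi_-$ at most once. By Fubini's theorem, it is null. With $\omega=(r^0,\dots,r^{l-1})$, the corresponding points $u^0$ lie in the null set $(\mathbb R^n\setminus\mathcal U_\omega)\cup G_\omega^{-1}(\Sigma_l)$. Taking the union over $l$ completes the proof. ∎

*Proof of Theorem 1:* Put $\mathcal V=\mathcal V_0\cup\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$, where $\mathcal V_3=\emptyset$ if the losses do not satisfy Assumption 5. Fix $v\notin\mathcal V$. The claim about boundedness is part of Lemma 2.

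1) Consider a bounded run, and let $\bar u$ be a limit point of $\{u^j\}$. Recall that $\mathcal P$ is locally bounded and has a closed graph. By (9), for each $i$ there is $p\in\mathcal P(\bar u)$ with $p_i=X_i(\bar u)$. If $\bar u\in\mathcal N$, then $v=\bar u-\nabla\phi(X(\bar u))\in\mathcal V_2$, which is excluded. So $\bar u\in\mathcal U$, and Lemma 3 applies.

2) Let $\mathcal X_v=X(\mathcal Z)$, which is null because $X$ is Lipschitz. Consider a bounded run with $x^0\notin\mathcal X_v$, so that Lemma 6 applies. By Lemma 3, it suffices to rule out that all limit points of $\{u^j\}$ lie in $\mathcal N$. Suppose they do, and put

$$a_j=\max_i\big\|Y_{ii}(u^{t(i,j)})\big\| .$$

We claim that $a_j\to\infty$. Otherwise, along a subsequence, $a_j$ is bounded and $u^j\to\bar u\in\mathcal N$. By (9), $X_i(\bar u)\in\mathcal B_i(\bar u)$ for every $i$. Then $v=\bar u-\nabla\phi(X(\bar u))\in\mathcal V_1$, which is excluded.

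Lemma 5(b) now gives, for all large $j$,

$$\prod_{t=j}^{j+T-1}|\det DG_{r^t}(u^t)|\ge\kappa^Ta_j\ge(2\Lambda_T)^T .$$

The finitely many earlier determinants are nonzero. Multiplying these inequalities over consecutive windows of $T$ phases contradicts (13).

3) By the proof of part 2, every bounded run with $x^0\notin\mathcal X_v$ has $u^j\to\bar u$ for some $\bar u\in\mathcal U$ with $\Theta(\bar u)=v$. Such points are isolated, because $v\notin\mathcal V_0$, so there are at most countably many. Apply Lemma 7 to each of them that does not give a strong local minimizer. The image under $X$ of the union of the resulting null sets is null. Outside this image and $\mathcal X_v$, the conclusion holds. ∎
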